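# Learning a three-sided die with finite memory costs an extra logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of memory states needed to estimate the bias of a coin has been known since 1986. We study the next case, a die with three faces, which must be learned to accuracy $\epsilon$ with failure probability $e^{-\lambda}$. We prove that at high confidence, and with polynomially many samples, the optimal number of states is $\Theta(\epsilon^{-2}\lambda\log(1/\epsilon))$. The optimal learner runs natural gradient descent at a sequence of rising temperatures, computing the least significant digits first. The lower bound shows that every sample efficient learner pays separately for each scale. However this logarithm is not purely a cost of memory. We construct a learner which uses exponentially many samples and only $O(\epsilon^{-2}\lambda\sqrt{\log(1/\epsilon)})$ states.

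## 1 Introduction

Empirical frequencies estimate a discrete distribution optimally, but storing them requires more memory as the stream grows. A finite-state learner has a fixed set $V$ of $S$ states, an initial state $o$, and an estimate $\hat p(v)$ attached to each state. It sees independent rolls of a die with unknown law $p=(p_0,p_1,p_2)$. On seeing the face $x$, it updates its state $Y_t$ using a fixed stochastic matrix $K_x$. It has no external clock.

Following Berg et al. (2024), let $S^*(\epsilon,\beta,n)$ be the least $S$ for which some learner satisfies

$$\mathbb P_p\big(|\hat p(Y_t)-p|>\epsilon\big)\le\beta\qquad\text{for every }p\text{ and every }t\ge n. \tag{1}$$

We write $\lambda=\log(1/\beta)$. Throughout, $\epsilon$ is below a small absolute constant, $\lambda\ge20\log(1/\epsilon)$, and $c,C$ denote positive absolute constants.

For a coin, of order $\epsilon^{-2}$ states are necessary and sufficient for mean squared error $\epsilon^2$ (Samaniego, 1973; Leighton and Rivest, 1986). However the methods developed for coins leave a polynomial gap for the die. Estimating one coordinate while storing the other takes of order $\epsilon^{-3}\lambda$ states, while storing the answer takes only $\epsilon^{-2}$.

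Our starting point is the observation of Smith et al. (2018) that sampling noise acts on natural gradient descent (NGD) as a heat bath, whose temperature is set by the learning rate. In a finite-state implementation, the inverse temperature is also the number of states. A learner can therefore free working memory by heating up, and use it to store the digits it has already found. We show that this strategy is optimal. For every fixed $a>0$,

$$S^*(\epsilon,\beta,n)=\Theta\!\left(\frac{\lambda}{\epsilon^{2}}\log\frac1\epsilon\right)\qquad\text{if }\lambda\ge\epsilon^{-a}\text{ and }C(\lambda/\epsilon)^3\le n\le e^{\lambda^{1/10}}, \tag{2}$$

with constants depending only on $a$. For fixed $\epsilon$ and $S\to\infty$, our results can be stated as error exponents:

- With $S^k$ samples, for any fixed $k\ge3$, the least possible failure probability is $\exp(-\Theta(S\epsilon^2/\log(1/\epsilon)))$.
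- With exponentially many samples, one can achieve $\exp(-cS\epsilon^2/\sqrt{\log(1/\epsilon)})$. Some upper limit on $n$ in Equation 2 is therefore necessary.

Section 2 reviews earlier work, and Section 3 constructs the NGD learner. In Section 4 we attach a convex free energy to every set of states, and in Section 5 we use these to prove the lower bound. Section 6 considers unlimited samples.

## 2 Related work

Hellman and Cover (1970) found the optimal error of a finite-state test between two hypotheses. Samaniego (1973) gave a randomised counter which estimates a coin with mean squared error $O(1/S)$. Leighton and Rivest (1986) proved a matching lower bound using the Markov chain tree theorem, and our use of forest polynomials descends from their proof. Berg et al. (2021) attained the same rate deterministically, by arranging small hypothesis tests along a line. These results all concern a single parameter.

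The survey of Berg et al. (2024) emphasises how little is known about the trade-off between samples and states. Wu et al. (2026) study working memory in high-dimensional mean estimation, but their optimal procedure has transitions which vary with time. We know of no published result which determines even the power of $\epsilon$ for three faces.

Several of our ingredients are classical. NGD is due to Amari (1998), and each step of our implementation is a sequential test in the sense of Wald (1945), arranged as in Berg et al. (2021). Recovering a number from its least significant digits upwards is familiar from phase estimation (Kitaev, 1995). We also use the all-minors matrix tree theorem (Chaiken, 1982) and the loop expansion of a determinant (Lawler and Limic, 2010).

## 3 Natural gradient descent at rising temperatures

Consider a coin $\xi$ with bias $q$, and a model with bias $\omega$ trained on the cross-entropy. The Fisher information is $1/(\omega(1-\omega))$, so the NGD update at learning rate $T$ is $T(\xi-\omega)$.

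To use finite memory, we restrict $\omega$ to a grid of spacing $s$, set $T=s/m$ for an integer $m$, and round the update to $T(\xi-\zeta)$ with $\zeta\sim\mathrm{Bernoulli}(\omega)$. We accumulate a minibatch of these updates until their sum reaches $\pm s$, and then apply it. By the gambler's ruin formula,

$$\frac{\mathbb P(\omega\to\omega+s)}{\mathbb P(\omega\to\omega-s)}=\left(\frac{q(1-\omega)}{(1-q)\omega}\right)^{m}=\exp\left(-\frac sT\,\frac{d}{d\omega}D_{KL}(\omega\,\|\,q)\right). \tag{3}$$

The learning rate thus plays the role of a temperature. The grid and the accumulator together occupy $O(1/T)$ states.

Let $\delta=2^{-J}$ and $s_\ell=2^\ell\delta$ for $0\le\ell\le J$. A *reading* of $x\in[0,1]$ at level $\ell$ is a multiple $x_\ell$ of $s_\ell$. It is *accurate* if $|x_\ell-x|\le s_\ell$.

**Lemma 1.** *Suppose accurate readings arrive in the order $\ell=0,\dots,J$. A register which takes $8\cdot2^\ell$ values after level $\ell$, and which sees only $x_\ell \bmod 8s_\ell$, can recover $x_0$.*

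*Proof.* After level $\ell$ the register holds $x_0\bmod 8s_\ell$. For $\ell\ge1$, its previous value leaves two candidates, which lie $4s_\ell$ apart on a circle of length $8s_\ell$. Since $|x_0-x_\ell|<2s_\ell$, the correct candidate is the one nearer to $x_\ell$. The final modulus is 8, which determines $x_0$. ∎

**Theorem 1.** *If $n\ge C(\lambda/\epsilon)^3$, then $S^*(\epsilon,\beta,n)\le C\epsilon^{-2}\lambda\log(1/\epsilon)$.*

*Proof.* Replace each roll by a uniform face with probability $3/4$. The new probabilities are $q_x=(1+p_x)/4\in[1/4,1/2]$. It suffices to find $q_1$ and $q_2$ to within $\delta$, where $\epsilon/20<\delta\le\epsilon/10$.

To read $q=q_x$ at scale $s=s_\ell$, run NGD on the indicator of face $x$, with $m=\lceil2\lambda/s\rceil$ and starting from $\omega=s/2$. At the first downward move from a point $\omega$, return $\omega-s/2$. If the walk passes $1-s/2$ without such a move, return 1.

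This reading is accurate unless some grid point with $|\omega-q|\ge s/2$ moves away from $q$. The logit function has slope at least 4, so Equation 3 bounds the probability of this event by $s^{-1}e^{-2ms}\le\beta^4/s$.

Read both coordinates at level 0, then both at level 1, and so on, updating two registers as in Lemma 1. Then halt. The total error probability is at most $4\beta^4/\delta\le\beta/2$. Level $\ell$ uses $O(4^\ell)\cdot O(\lambda/s_\ell^2)=O(\lambda/\delta^2)$ states, and there are $J+1$ levels.

The accumulator moves with probability at least $1/4$, so from any position it exits in expected time $O(m^2)$. The expected halting time from any state is therefore $O(\lambda^2/\delta^3)$. Repeated application of Markov's inequality shows that the learner halts within $C(\lambda/\epsilon)^3$ steps with probability at least $1-\beta/2$. ∎

Notice that each level quadruples both the temperature and the size of the registers. All levels therefore cost the same. We will show that a sample efficient learner cannot merge these costs.

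## 4 Free energies and their curvature

Fix any learner and any $n\ge2$. For $\theta\in\mathbb R^2$, let

$$\sigma=1+e^{\theta_1}+e^{\theta_2},\qquad p_\theta=(1,e^{\theta_1},e^{\theta_2})/\sigma,\qquad Q_\theta=\Big(1-\frac1n\Big)\sum_xp_\theta(x)K_x .$$

The matrix $Q_\theta$ describes the learner killed at rate $1/n$. Its Green function $G_\theta=(I-Q_\theta)^{-1}$ has row sums $n$. For $U\subseteq V$, a subscript $U$ denotes the principal submatrix, and we define

$$G^U_\theta=(I-Q_\theta)_U^{-1},\qquad Z_U=\sigma^{|U|}\det(I-Q_\theta)_U,\qquad A_U=\log Z_U .$$

We call $A_U$ the free energy of $U$. A *positive polynomial* is a polynomial in $e^{\theta_1},e^{\theta_2}$ with non-negative coefficients. The logarithm of a non-zero positive polynomial of degree $k$ is convex, with partial derivatives in $[0,k]$.

**Lemma 2.** *$Z_U$ and the entries of $Z_UG^U_\theta$ are positive polynomials of degree at most $|U|$. In particular $A_U$ is convex, and*

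$$\int_{[-1,2]^2}\operatorname{tr}\nabla^2A_U\le6|U|. \tag{4}$$

*Proof.* Suppose a $k\times k$ matrix has off-diagonal entries $-w_{uv}$ and row sums $w_{u0}$. By the all-minors matrix tree theorem, its determinant and the entries of its adjugate are polynomials in the $w$'s with non-negative coefficients, of degrees $k$ and $k-1$ respectively. For the matrix $\sigma(I-Q_\theta)_U$, each $w$ is a positive polynomial of degree at most one. This proves the first claim. Equation 4 follows by integrating each second derivative along its own coordinate. ∎

We write $D_hf(\theta)=f(\theta+h)+f(\theta-h)-2f(\theta)$. In two dimensions, this is controlled by the curvature in a disc.

**Lemma 3.** *If $f$ is smooth and convex on $\mathbb R^2$ and $0<|h|\le r$, then*

$$D_hf(\theta)\le\frac{3|h|}{r}\int_{B(\theta,r)}\operatorname{tr}\nabla^2f .$$

*Proof.* The map $\alpha\mapsto D_{\alpha h}f(\theta)$ is convex and vanishes at zero, so we may assume $|h|=r$. Take $\theta=0$, and let $w_0=h,w_1,\dots,w_5$ be the vertices of a regular hexagon centred at the origin. Since $w_k=w_{k-1}+w_{k+1}$, the quantity

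$$R_k=f(w_k)+f(0)-f(w_{k-1})-f(w_{k+1})$$

is the integral of a mixed derivative over a rhombus inside the disc. Convexity gives $\|\nabla^2f\|\le\operatorname{tr}\nabla^2f$, and hence $|R_k|\le\frac2{\sqrt3}\int_{B(0,r)}\operatorname{tr}\nabla^2f$. Finally, $R_1+R_2+R_4+R_5=-2D_hf(0)$. ∎

We also need to split a free energy between the parts of a set. Assign each loop $(v_0,\dots,v_k=v_0)$ the mass $k^{-1}\prod_iQ_\theta(v_{i-1},v_i)$. The total mass of the loops in $U$ is $-\log\det(I-Q_\theta)_U$. By Cramer's rule, those which visit a given state $v$ have mass

$$\log G^U_\theta(v,v)\le\log n. \tag{5}$$

If $U$ is partitioned into sets $W$, then

$$\sum_WA_W-A_U=\text{the mass of loops in }U\text{ which meet at least two parts}\ \ge0. \tag{6}$$

## 5 Sample efficient learners pay at every scale

**Theorem 2.** *If $n\le e^{\lambda^{1/10}}$, then $S^*(\epsilon,\beta,n)\ge c\,\epsilon^{-2}\lambda\log\min(1/\epsilon,\lambda)$.*

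For each hypothesis and each scale $s$, we will consider the states used by that hypothesis and by no other within distance $s$. Their free energy must bend by order $\lambda$. We then add up these contributions and compare the total with Equation 4.

*Proof.* We may assume $n\ge2$. Let $\{\theta^j\}$ be a square grid in $[0,1]^2$ of spacing $C_1\epsilon$, where $C_1$ is large enough that the laws $p_{\theta^j}$ are more than $2\epsilon$ apart. There are $M=\Theta(\epsilon^{-2})$ grid points, and at each of them every face has probability at least $1/7$.

Write $\Gamma=\log\min(1/\epsilon,\lambda)$. We may assume $S\le M\lambda\Gamma$, since otherwise there is nothing to prove. It follows that $Sn\beta^{1/4}\to0$ uniformly as $\epsilon\to0$.

Let $O_j$ be the set of states whose estimate lies within $\epsilon$ of $p_{\theta^j}$. These sets are disjoint, so at least half of the indices satisfy $|O_j|\le2\lambda\Gamma$. We call these indices *good*. Put $a_j(v)=G_{\theta^j}(o,v)$, extended additively to sets, and put $r_0=1/(10\Gamma)$.

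**Step 1: the learner commits to its answer.** We claim that each good $j$ has a set of states $E_j$ with

$$a_j(E_j)\ge\tfrac18,\qquad a_i(E_j)\le2n\beta\quad\text{whenever }0<|\theta^i-\theta^j|\le r_0. \tag{7}$$

Let $e_v(\theta)$ be the probability that the chain started at $v$ leaves $O_j$ before it is killed, with $e_v=1$ outside $O_j$. Under $\theta^j$, Equation 1 gives $\mathbb E\,e_{Y_n}(\theta^j)\le\sum_{k\ge0}(1-1/n)^k\beta=n\beta$. Set

$$E_j=\{v:e_v(\theta^j)\le2n\beta\}\subseteq O_j.$$

Then $Y_n\in E_j$ with probability at least $1/2$, and so $a_j(E_j)\ge\frac12(1-1/n)^n\ge\frac18$.

By Lemma 2, for $v\in O_j$ the function $e_v$ is a ratio of positive polynomials of degree at most $|O_j|+1$. For $v\in E_j$ and $i$ as in Equation 7, this gives

$$e_v(\theta^i)\le2n\beta\,e^{2(|O_j|+1)r_0}\le2n\beta^{1/2}\le\tfrac18 .$$

Under $\theta^i$, the unkilled chain started in $E_j$ therefore remains in $O_j$ for $n$ steps with probability at least $1/2$. Equation 1 now forces $\mathbb P_{\theta^i}(Y_k\in E_j)\le2\beta$ for every $k\ge0$. This proves Equation 7.

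**Step 2: owned states have a curved free energy.** Let $s_*=\max(C_1\epsilon,\lambda^{-1/20})$, and let $\mathcal S$ be the set of scales $2^{-k}r_0\ge s_*$ with $k\ge0$. Then $|\mathcal S|\ge c\Gamma$. For a threshold $\tau\in[\beta^{1/2},\beta^{1/4}]$, every $j$ and every $s\in\mathcal S$, define

$$b_{j,s}(v)=\max_{0<|\theta^i-\theta^j|\le s}a_i(v),\qquad U_{j,s}=\{v:a_j(v)\ge\tau>b_{j,s}(v)\}.$$

We claim that, for good $j$, there is a vector $h=h_{j,s}$ with $|h|\le s$ and

$$D_hA_{U_{j,s}}(\theta^j)\ge\lambda/3. \tag{8}$$

Write $U=U_{j,s}$. Since every $a_i(o)\ge1$, we have $o\notin U$. For $v\notin U$, let

$$g_v(\theta)=\sum_{u\in U}Q_\theta(v,u)\,G^U_\theta(u,E_j\cap U)\le n .$$

Splitting each path at its last state outside $U$, we obtain

$$a_i(E_j\cap U)=\sum_{v\notin U}a_i(v)\,g_v(\theta^i)\qquad\text{for all }i. \tag{9}$$

By Equation 7, $b_{j,s}<\tau$ on $E_j$. When $i=j$, the left side of Equation 9 is therefore at least $1/8-S\tau$. The terms with $a_j(v)<\tau$ contribute at most $Sn\tau$, so the remaining terms contribute at least $1/16$. Since $a_j(V)=n$, some $v\notin U$ has $a_j(v)\ge\tau$ and $g_v(\theta^j)\ge1/(16n)$.

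Because this $v$ is not in $U$, there is an $i\ne j$ with $|\theta^i-\theta^j|\le s$ and $a_i(v)\ge\tau$. Equations 7 and 9 then give $g_v(\theta^i)\le2n\beta^{1/2}$.

Take $h=\theta^i-\theta^j$. The function $\sigma Z_Ug_v$ is a positive polynomial, so its logarithm is convex. Since $D_h\log\sigma\le1$,

$$D_hA_U(\theta^j)\ \ge\ -D_h\log g_v(\theta^j)-1\ \ge\ \log\frac{(16n)^{-2}}{2n\beta^{1/2}\cdot n}-1\ \ge\ \frac\lambda3 .$$

**Step 3: a common partition.** Say that two states have the same *type* if they belong to exactly the same sets $U_{j,s}$. Each $U_{j,s}$ is a union of types $W$. Let $X_{j,s}$ be the mass, at $\theta^j$, of the loops in $U_{j,s}$ which meet at least two types. The difference in Equation 6 is non-negative at $\theta^j\pm h_{j,s}$, so for good $j$,

$$\sum_{W\subseteq U_{j,s}}D_{h_{j,s}}A_W(\theta^j)\ge\lambda/3-2X_{j,s}. \tag{10}$$

We now show that some threshold $\tau$ gives

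$$\sum_{j,s}X_{j,s}\le S. \tag{11}$$

Choose $\log\tau$ uniformly from $[-\lambda/2,-\lambda/4]$. The set $\bar U_{j,s}=\{v:a_j(v)>b_{j,s}(v)\}$ contains $U_{j,s}$ and does not depend on $\tau$. For fixed $v$ and $s$, the points $\theta^j$ with $v\in\bar U_{j,s}$ are more than $s$ apart. Summing over scales, each state lies in at most $Cs_*^{-2}\le C\lambda^{1/10}$ of the sets $\bar U_{j,s}$.

Fix $(j,s)$, and put $\bar U=\bar U_{j,s}$ and $m=\lceil\lambda^{1/4}\rceil$. Call a step $u\to u'$ *light* if $Q_{\theta^j}(u,u')<1/(nm)$. We divide the loops in $\bar U$ into three classes.

(a) *Loops with a light step.* Let $Q'$ be the matrix of light entries of $(Q_{\theta^j})_{\bar U}$. Counting each loop once for each of its light steps, the mass of this class is at most $\operatorname{tr}(Q'G_{\theta^j}^{\bar U})\le|\bar U|/m$.

(b) *Loops with at least $m$ distinct states.* Mark each state independently with probability $1/m$. Each such loop meets a marked state with probability at least $1/2$. By Equation 5, the mass of this class is at most $2|\bar U|\log n/m$.

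(c) *All other loops.* Their total mass is at most $|\bar U|\log n$. If a step $u\to u'$ is not light, then for every $i$,

$$a_i(u')\ge a_i(u)\,Q_{\theta^i}(u,u')\ge a_i(u)/(7nm).$$

On a loop of this class, each function $a_i$ and $b_{i,s'}$ therefore varies by a factor of at most $(7nm)^m$.

Suppose the loop meets two types. Then it contains a state $u\in U_{i,s'}\subseteq\bar U_{i,s'}$ and a state outside $U_{i,s'}$, for some $(i,s')$. Hence $\tau$ lies within a factor $(7nm)^m$ of $a_i(u)$ or of $b_{i,s'}(u)$. The loop admits at most $Cm\lambda^{1/10}$ triples $(u,i,s')$ with $u\in\bar U_{i,s'}$. The probability that it meets two types is therefore at most

$$Cm\lambda^{1/10}\cdot\frac{m\log(7nm)}{\lambda}\le C\lambda^{-3/10}.$$

Adding the three classes, $\mathbb EX_{j,s}\le C\lambda^{-3/20}|\bar U_{j,s}|$. Thus $\mathbb E\sum_{j,s}X_{j,s}\le C\lambda^{-1/20}S\le S$, and we may fix $\tau$ so that Equation 11 holds.

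**Step 4: the curvature budget.** Fix a type $W$. Call $j$ an *owner* of $W$ if $W\subseteq U_{j,s}$ for some $s\in\mathcal S$, and let $r_j$ be the largest such $s$. For two distinct owners, both $a_i$ and $a_j$ are at least $\tau$ on $W$. Hence

$$|\theta^i-\theta^j|>\max(r_i,r_j).$$

Seen from a point which lies in both $B(\theta^i,r_i)$ and $B(\theta^j,r_j)$, the two centres subtend an angle greater than $60^\circ$. No point therefore lies in more than five of these discs, all of which are contained in $[-1,2]^2$.

We apply Lemma 3, sum the geometric series over $s\le r_j$, and use Equation 4:

$$\sum_{\substack{j\text{ good},\ s:\\ W\subseteq U_{j,s}}}D_{h_{j,s}}A_W(\theta^j)\ \le\ 6\sum_{\text{owners }j}\int_{B(\theta^j,r_j)}\operatorname{tr}\nabla^2A_W\ \le\ 180|W| .$$

The types partition $V$. Summing over them and using Equations 10 and 11,

$$\frac M2\,|\mathcal S|\,\frac\lambda3-2S\le180S .$$

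Therefore $S\ge c\epsilon^{-2}\lambda\Gamma$. ∎

Theorems 1 and 2 together give Equation 2. They also give the first error exponent in Section 1, because when $\epsilon$ is fixed and $\lambda$ is proportional to $S$, the value $n=S^k$ eventually lies in the permitted range.

## 6 Rare events and unlimited samples

A learner with unlimited samples can restart until an exponentially unlikely event occurs. The same state can then serve a fine scale in one part of parameter space and a coarse scale in another.

**Theorem 3.** *For each small $\epsilon$ there is a constant $C_\epsilon$ such that, if $\lambda\ge C_\epsilon$ and $n\ge e^{C_\epsilon\lambda}$, then*

$$c\,\epsilon^{-2}\lambda\ \le\ S^*(\epsilon,\beta,n)\ \le\ C\epsilon^{-2}\lambda\sqrt{\log(1/\epsilon)} .$$

*Proof.* We prove the upper bound in the appendix. The lower bound adapts the argument of Hellman and Cover (1970).

Restart the learner with a very small probability at each step, and discard unreachable states. On the grid of Section 5, we obtain positive stationary laws $\pi^j$ with $\pi^j(O_j)\ge1-2\beta$. The ratio $\rho_j(v)=\pi^j(v)/\sum_{i\ne j}\pi^i(v)$ has minimum at most 1, and maximum at least $1/(4M\beta)\ge\beta^{-1/2}$.

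Let $\rho_-<\rho_+$ be consecutive values of $\rho_j$. Let $f_i$ be the stationary flow out of $\{\rho_j\ge\rho_+\}$ under $\theta^i$, which equals the flow into this set. Comparing outflows gives $f_j\ge(\rho_+/7)\sum_{i\ne j}f_i$, while comparing inflows gives $f_j\le7\rho_-\sum_{i\ne j}f_i$. Hence $\rho_+\le49\rho_-$.

At least $c\lambda$ states therefore have $\rho_j>1$, and no state has this property for two indices $j$. ∎

## 7 Conclusions

At high confidence, learning a three-sided die from polynomially many samples takes $\Theta(\epsilon^{-2}\log(1/\beta)\log(1/\epsilon))$ states. NGD attains this bound if its temperature rises as its digits accumulate. Exponentially many samples reduce the required memory by an unbounded factor.

Two questions remain open. Our lower bound matches Theorem 1 only when $\log(1/\beta)$ is at least a fixed power of $1/\epsilon$, so we have not determined the order at constant confidence or for mean squared error. With unlimited samples, our bounds still differ by a factor $\sqrt{\log(1/\epsilon)}$.

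## References

- S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.
- T. Berg, O. Ordentlich and O. Shayevitz. Deterministic finite-memory bias estimation. *COLT*, 2021. arXiv:2206.09390.
- T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. 2024. arXiv:2312.15225.
- S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 1982.
- M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- A. Kitaev. Quantum measurements and the Abelian stabilizer problem. 1995. arXiv:quant-ph/9511026.
- G. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
- F. T. Leighton and R. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inform. Theory*, 1986.
- F. Samaniego. Estimating a binomial parameter with finite memory. *IEEE Trans. Inform. Theory*, 1973.
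- S. L. Smith, D. Duckworth, S. Rezchikov, Q. V. Le and J. Sohl-Dickstein. Stochastic natural gradient descent draws posterior samples in function space. 2018. arXiv:1806.09597.
- A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.
- Z. Wu, Z. Wang and M. Deng. The cost of working memory in streaming mean estimation. 2026. arXiv:2610.39540.

## Appendix

We prove the upper bound in Theorem 3. Mix the rolls as in Theorem 1, and put

$$x=\tfrac12\big(1+\log(q_1/q_0)\big),\qquad y=\tfrac12\big(1+\log(q_2/q_0)\big).$$

Then $(x,y)\in[0,1]^2$, and $p$ is a Lipschitz function of $(x,y)$. It suffices to find both coordinates to within a suitable $\delta=2^{-J}=\Theta(\epsilon)$.

### From graphs to learners

Consider a finite acyclic graph with one source, whose sinks are labelled by estimates. Each edge has a weight, which is a concave piecewise linear function of $x$ or of $y$. The *cost* of the graph is the sum of the Lipschitz constants of its weights.

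**Lemma 4.** *Suppose that, for every $(x,y)$, some source-to-sink path has weight 0, and every path to an inaccurate sink has weight at most $-2$. Then for large $\lambda$, Equation 1 can be met with $C\lambda\cdot\mathrm{cost}+O(1)$ states and $n=e^{O(\lambda)}$. The $O(\cdot)$ terms may depend on the graph.*

*Proof.* A weight with Lipschitz constant $\alpha$ is a constant minus a sum of hinges $\alpha_k(\pm(x-a_k))_+$, with $\sum_k\alpha_k\le2\alpha$, or likewise for $y$.

By reacting to faces 0 and 1 with suitable fixed probabilities, we can run a walk on $\{0,\dots,m\}$ whose ratio of downward to upward probabilities is $\rho=e^{\pm2(x-a_k)}$. From 1, it reaches $m$ before 0 with probability $1/\sum_{i<m}\rho^i$. Taking $m=\lceil\lambda\alpha_k/2\rceil$, this probability is

$$\exp\big(-\lambda\alpha_k(\pm(x-a_k))_++O(\log\lambda)\big).$$

To cross an edge, the learner must pass each of its walks in turn. Otherwise it restarts at the source.

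It remains to implement the constant term $c_e$ of each edge $e$. Give the vertices integer heights which increase along edges, with all sinks at one height. If $e$ climbs by $k_e$, the learner selects it with probability $e^{\lambda(c_e-C'k_e)}$, and it restarts if no edge is selected. For large $C'$ these probabilities sum to at most one.

Up to a common factor, a single attempt now completes a path of weight $w$ with probability $e^{\lambda w+O(\log\lambda)}$. The learner halts on reaching a sink. It errs with probability at most $e^{-2\lambda+O(\log\lambda)}\le\beta/2$, and it halts within $e^{O(\lambda)}$ steps with probability at least $1-\beta/2$. ∎

### The schedule

A *direct reading* at scale $s$ offers one edge for each multiple $z$ of $s$ in $[0,1]$, with weight $-(4/s)(|x-z|-s/2)_+$. Some edge has weight 0, and every inaccurate edge has weight at most $-2$. The cost is $O(s^{-2})$ for each value of the registers.

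Let $\kappa=\lceil\frac12\log_2J\rceil$, and let $J'$ be the largest integer with $s_{J'+\kappa}\le J^{-2}$. The graph has three parts, and it updates its registers as in Lemma 1.

1. Read $x$ at level 0 and $y$ at levels $0,\dots,\kappa$ directly. This costs $O(\delta^{-2})$.
2. In *stage* $\ell=1,\dots,J'$, read $x$ at level $\ell$ and then $y$ at level $\ell+\kappa$. Before this stage, the registers take $R_\ell=16\cdot2^\kappa4^\ell$ values.
3. Read the next $\kappa$ levels of $x$ directly, followed by the remaining $O(\log J)$ levels of both coordinates, in alternation. This costs $O(\delta^{-2}\sqrt J)$.

The saving occurs in the second part. Put $u=Jx+\nu$, where $\nu\in\{0,\frac1{40},\dots,\frac{39}{40}\}$ is fixed for now. For $i=0,\dots,J+1$, *strip* $i$ is the interval $[i,i+\frac1{20}]$. Its *guard* is the weight

$$-160\big(|u-i-\tfrac1{40}|-\tfrac1{80}\big)_+ .$$

The guard vanishes on the middle half of the strip, is at most $-2$ outside the strip, and costs $O(J)$.

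The second part consists of phases $t=1,\dots,J+J'+1$. Strip $i$ performs stage $t-i$ in phase $t$. It is *waiting* if $t-i<1$, *finished* if $t-i>J'$, and *active* otherwise. Each phase contains a pool of edges, called *segments*, which all active strips share. Each strip joins these segments by its own *connections*, and every connection carries the guard of that strip. Between readings, each strip that has started has its own vertex for each register value.

### Shared readings of $y$

Place thresholds $a$ evenly in $[-1,2]$, with density $C2^{-\kappa}\delta^{-2}J^{-2}$. Each threshold supplies two segments, with weights $-J^2(y-a)_+$ and $-J^2(a-y)_+$.

Consider a strip in stage $\ell$, and let $s=s_{\ell+\kappa}$. For each of its $2R_\ell$ register values and each candidate reading $z$, form a chain which contains

- $\lceil8/(J^2s)\rceil$ segments of the first kind, with $a\in[z+s/2,z+3s/4]$;
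- the same number of the second kind, with $a\in[z-3s/4,z-s/2]$.

Each interval must supply at most $18R_\ell/(J^2s)=288\cdot2^{-\kappa}\delta^{-2}J^{-2}s$ segments. For large $C$, the chains of one strip can therefore be chosen disjoint. All chains follow one fixed ordering of the segments, so the graph remains acyclic.

Apart from its guards, a chain has weight 0 if $|y-z|\le s/2$, and weight at most $-2$ if $z$ is inaccurate. The cost per phase, including the guards of all strips, is $O(\delta^{-2}/\sqrt J)$.

### Shared readings of $x$

Let $\Lambda$ be the least power of two which is at least $32\cdot2^\kappa\delta^{-2}J^{-3}$. Then $H_\ell=\Lambda/R_\ell$ is a power of two, and

$$H_\ell\ge2/(J^3s_\ell^2)\ge2J. \tag{12}$$

We use one *upper* line of segments of weight $2Ju$, and eight *lower* lines of segments of weight $Ju$. Each line has positions $P=0,\dots,\Lambda-1$.

Suppose strip $i$ is in stage $\ell$, and write $R=R_\ell$ and $H=H_\ell$. This strip regards $P\bmod R$ as its register value, and $\lfloor P/R\rfloor$ as the *layer*. Its connections are as follows.

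- It enters the upper line at layer 0, at the position given by its registers.
- It may hop from $P$ to $P+R$ on any line.
- From layer $L$ of the upper line, it may instead hop to position $P+R$ on a lower line. The reading is then the multiple of $s_\ell$ nearest to $(i+\omega_L-\nu)/J$, where $\omega_L=(L+\frac12)/(10H)$. The choice of lower line records this reading modulo $8s_\ell$.
- It exits from layer $H-1$ of a lower line, and updates its registers.

Entries and exits carry only guards. Each hop also carries a constant. We choose this constant so that the weight of the hop, including the segment it enters and excluding the guard, is

$$\begin{cases}J(u-i+0.95)&\text{into a lower line},\\ J(u-i+0.95)+J\big(u-i-\frac{L}{10H}\big)&\text{into layer }L\text{ of the upper line}.\end{cases} \tag{13}$$

Inactive strips cross the phase as follows. Each finished strip has its own edge of weight $2Ju$ for each register value. The waiting strips share $R_1$ edges, one for each register value, of weight

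$$F_t(u)=2Ju+20JH_1\big(u-t+\tfrac12\big).$$

These waiting edges form $R_1$ chains leaving the first part of the graph. Strip $i$ branches off from them just before phase $i+1$.

In each phase, the segments, guards and waiting edges cost $O(\Lambda J^2)=O(\delta^{-2}/\sqrt J)$. Finished registers take $O(\delta^{-2}J^{-4})$ values, so the edges of all finished strips in all phases cost $O(\delta^{-2})$. The entire graph therefore costs $O(\delta^{-2}\sqrt J)$.

### Sharing creates no advantage

Call the guards, the direct readings and the $y$-segments *penalties*. They are all non-positive. The remaining weight of a path is its *linear weight*.

**Lemma 5.** *Suppose $u$ lies in strip $k$. In each phase and from each register value, strip $k$ has a route which attains the largest linear weight of all routes through that phase. Any route of strip $k$ with an inaccurate reading of $x$ falls short of this maximum by at least 2.*

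*Proof.* Write $u=k+\omega$, with $0\le\omega\le0.05$. By Equation 13, the hops of any strip $i>k$ have non-positive weight. If $k$ is not waiting, then also $F_t(u)\le2Ju$. This settles the case in which $k$ is finished, since then no route has linear weight above $2Ju$.

Suppose $k$ is waiting, so that $u\ge t$. A route makes at most $H_\ell=4^{1-\ell}H_1$ hops of strip $t-\ell$, each of weight at most $2J(u-t+\ell+1)$. Summing over $\ell$, its hops contribute at most

$$2JH_1\big(\tfrac43(u-t)+\tfrac{28}9\big)\le F_t(u)-2Ju .$$

The waiting edges are therefore optimal.

Finally, suppose $k$ is in stage $\ell$. From now on, layers are those of strip $k$, and $H=H_\ell$. Define

$$\Psi(L)=J\sum_{L'=1}^{L}\Big(\omega-\frac{L'}{10H}\Big)=\text{const}-5JH(\omega_L-\omega)^2 .$$

Its maximum $\Psi^*$ is attained at some $L\le H/2$ with $|\omega_L-\omega|\le1/(20H)$. Give a segment in layer $L$ the potential

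$$\begin{cases}J(\omega+0.95)L+\Psi(L)&\text{on the upper line},\\ J(\omega+0.95)L+\Psi^*&\text{on a lower line}.\end{cases}$$

The potential is non-negative, and along any hop it rises by at least $0.85J$ for each layer advanced. We check that no hop has weight greater than the rise in potential.

- Hops of strips $i>k$ have non-positive weight.
- For hops of strip $k$, the claim follows directly from Equation 13.
- A hop of strip $k-d$, with $d\ge1$, advances exactly $4^d$ layers. Its weight is at most $J(1.05+2d)\le0.85J\cdot4^d$.

Every route through the phase therefore has linear weight at most

$$2Ju+J(\omega+0.95)(H-1)+\Psi^* .$$

A route of strip $k$ which leaves the upper line at layer $L$ falls short of this value by exactly $\Psi^*-\Psi(L)$. In particular the value is attained. If the reading is inaccurate, then $|\omega_L-\omega|>Js_\ell/2$, and Equation 12 gives

$$\Psi^*-\Psi(L)\ge\tfrac54HJ^3s_\ell^2-\frac{J}{80H}\ge2 . \qquad∎$$

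### Completing the construction

Let $\Omega_\nu(x)$ be the largest linear weight of a source-to-sink path in the graph with offset $\nu$. This function is convex and piecewise linear, and its Lipschitz constant is $O(\delta^{-2}\sqrt J)$. Join a new source to each of the forty graphs by an edge of weight $-\Omega_\nu(x)$. The total cost remains $O(\delta^{-2}\sqrt J)$.

For every $x$, some offset places $u$ in the middle half of a strip. By Lemma 5, that strip has a path of linear weight $\Omega_\nu(x)$ on which every penalty vanishes. Its total weight is 0.

Conversely, consider any path of total weight greater than $-2$. Each of its penalties exceeds $-2$, and its linear weight exceeds $\Omega_\nu(x)-2$. The guards then force $u$ to lie in some strip $k$, and force the path to use only the connections of that strip. The penalties show that its direct readings and its readings of $y$ are accurate. Lemma 5 shows the same for its shared readings of $x$. By Lemma 1, the path ends at an accurate sink.

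Lemma 4 now gives a learner with $O(\epsilon^{-2}\lambda\sqrt{\log(1/\epsilon)})$ states, which completes the proof of Theorem 3. ∎
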